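\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\allowdisplaybreaks

\begin{document}
\title{Sharper Social-Cost Bounds for Strategyproof Pathways\\ Between Impassable Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Chan, Lin, and Wang, an obstacle splits a segment into two regions, and a planner joins them by a pathway that costs $k\in[0,1)$ per unit length to traverse. We improve their social-cost guarantees for strategyproof (SP) and group-strategyproof (GSP) mechanisms with $n\ge2$ agents. In the worst case over obstacle positions, the best deterministic SP ratio lies between an explicit quantity $R(n,k)$ and $\max\{R(n,k),1+\sqrt2\}$, and a GSP mechanism achieves the upper bound. This determines the ratio exactly whenever $R(n,k)\ge1+\sqrt2$. The ratio is $n-1$ for $k=0$ and $n\ge4$, and is $\Theta(\min\{n,k^{-1/3}\})$ for $k>0$, whereas the previous upper bound has order $\min\{n,k^{-1}\}$. We then give a mechanism that is SP in expectation and has ratio at most $1+2/\ln(27/4)<2.048$ for all $n$ and $k$. The previous guarantees were $5$ in general and $3$ at $k=0$. Our randomized bound also holds in the real-line pathway model of Chan and Wang. In that model, the best deterministic GSP ratio is exactly $\max\{2,n-1\}$, yet a deterministic SP mechanism achieves $9/2$. Thus the lower bound $n-1$ does not extend from GSP to SP, which answers a question of Chan, Lin, and Wang for $n\ge6$.
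\end{abstract}

\section{Introduction}

A river, a ridge, or a protected area can cut residents off from a facility that would otherwise be their best choice. A new bridge or bypass restores this choice, but its value depends on where the residents are. If the planner learns their locations by asking, each resident may try to pull the pathway closer with a false answer. We study how much total travel cost the planner must accept in order to remove this incentive.

\paragraph{Existing Efforts.}
Chan, Lin, and Wang~\cite{CLW} model the problem on $[0,1]$, with a facility at each end and an obstacle in between. They determine the best deterministic ratio for maximum cost, but leave three gaps for social cost.

First, their deterministic upper bound is $\frac{n}{1+k(n-1)}$, which far exceeds their lower bounds when $k>0$ is small and $n$ is large. Second, their randomized mechanism guarantees $5$ for all $k$ and $3$ for $k=0$, and the latter analysis cannot be improved. Third, in the related real-line model of Chan and Wang~\cite{CW}, the known deterministic upper bound is $n$. They prove a lower bound of $n-1$ there under group strategyproofness, and ask whether strategyproofness alone forces it.

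\subsection{Our Contributions}

All of our results concern social cost. Table~\ref{tab:results} compares them with the earlier upper bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Model & Mechanisms & Previous upper bound & This paper\\
\midrule
Obstacle & deterministic SP or GSP & $\frac{n}{1+k(n-1)}$ & $\max\{R,1+\sqrt2\}$; lower bound $R$\\
Obstacle & randomized SP & $5$ ($3$ if $k=0$) & $2.048$\\
Real line & deterministic SP & $n$ & $9/2$\\
Real line & deterministic GSP & $n$ & $\max\{2,n-1\}$, optimal\\
Real line & randomized SP & $3$ & $2.048$\\
\bottomrule
\end{tabular}
\caption{Earlier bounds are from \cite{CLW,CW}. The quantity $R=R(n,k)$ is defined in \eqref{eq:R}. The randomized rows list guarantees that hold for all $n$.}
\label{tab:results}
\end{table}

\begin{itemize}
\item For deterministic mechanisms in the obstacle model, we give a GSP mechanism with ratio $\max\{R(n,k),1+\sqrt2\}$. No SP mechanism beats $R(n,k)$ for all obstacle positions. The bounds coincide, for example, when $k=0$ and $n\ge4$, and when $k\le0.016$ and $n\ge6$. For $k>0$ and $n\ge1+(2/k)^{1/3}$, the value $R(n,k)$ is within $1$ of $(4k)^{-1/3}$.

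\item For randomized mechanisms, we obtain the ratio $1+2/\ln(27/4)$ for every $n$ and $k$. We keep the weights of \cite{CLW}, but move probability from the extreme weighted quantiles of a region toward the central ones.

\item In the real-line model, we give a deterministic SP mechanism with ratio $9/2$, and a GSP mechanism that matches the GSP lower bound of \cite{CLW}. Resisting coalitions therefore costs a factor linear in $n$. The SP mechanism sometimes ends the pathway short of the facility on purpose.
\end{itemize}

When $R(n,k)<1+\sqrt2$, our deterministic bounds differ by at most $\sqrt2$, and the upper bound of \cite{CLW} can be smaller than ours. We do not claim that $2.048$ or $9/2$ is optimal.

\subsection{Related Work}

\paragraph{Pathways and Prelocated Facilities.}
The closest work is \cite{CLW}, which builds on \cite{CLQW}. We use its structural lemmas, its power weights, and its method of charging excess cost to pairs of agents. Our lower bound sharpens its argument in which a distant agent is moved to the chosen endpoint. Optimized over the population size, the lower bounds of \cite{CLW} already have order $k^{-1/3}$, so it is our upper bound that settles the order of growth.

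Qin, Fang, and Liu~\cite{QFL} study the real-line model with one endpoint fixed at the facility. They obtain the deterministic ratio $n$, and $n-1$ when all agents lie on one side. Their mechanism pushes the new endpoint outward in response to the farthest agent on the opposite side. We use this idea with the opposite side's total cost, which we divide among agents as in the serial cost sharing of Moulin and Shenker~\cite{MS}.

\paragraph{Facility Location.}
Approximate mechanism design without money was introduced in \cite{PT}, and the strategyproofness of quantile rules goes back to Moulin~\cite{Mou}. For two free facilities, deterministic mechanisms have linear ratio~\cite{FT}, while proportional sampling achieves $4$~\cite{LSWZ}. The latter was recently improved to $11/3$ on Ptolemaic spaces~\cite{MP} and to about $3.519$ on the line~\cite{Jia}. Degrading an outcome to create incentives is known as money burning~\cite{HR}. In facility location, it has been implemented by lifting facilities off the line, to obtain approximate strategyproofness with two facilities~\cite{FHP} and a better maximum-cost ratio with one~\cite{GKSS}. Our real-line mechanism is in this spirit, but uses only outputs that the model already allows.

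\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
Facilities lie at $0$ and $1$, and an obstacle lies at $o\in(0,1)$. Each of $n\ge2$ agents has a private location $x_i$ in the left region $[0,o)$ or the right region $(o,1]$. Its region is public, and its report must lie in that region. A pathway $(a,b)$ has $a\in[0,o)$ and $b\in(o,1]$. For a fixed $k\in[0,1)$, the cost of a left agent is
\[
\min\{x_i,\ |x_i-a|+k(b-a)+1-b\},
\]
and right agents are symmetric. The social cost is the sum of all costs. We write $ALG$ for its (expected) value under a mechanism and $OPT$ for its minimum. A mechanism has ratio $\rho$ if $ALG\le\rho\,OPT$ for all obstacle positions and profiles.

\paragraph{Strategyproof Mechanisms.}
A mechanism is SP if no agent can lower its (expected) cost by a false report. A deterministic mechanism is GSP if no coalition has a joint report that strictly lowers the cost of every member.

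\paragraph{Sites and Gains.}
Let $t_i$ be the distance from agent $i$ to the facility of its own region. Its \emph{gain} is $t_i$ minus its cost, and it \emph{gains} if this number is positive. Put
\[
\sigma(z)=z-k(1-z),\qquad \tau(z)=\frac{z+k(1-z)}2,\qquad \kappa=\frac{k}{1+k}.
\]
Both functions are increasing, with $\sigma(\kappa)=0$, $\tau(\kappa)=\kappa$, and $\tau(1)=\frac12$. Suppose a pathway's endpoint in one region is at distance $z$ from that region's facility, and its other endpoint is at distance $z'$ from the other facility. An agent at distance $t$ in the first region then has gain
\begin{equation}\label{eq:gain}
\max\bigl\{0,\ \min\{\sigma(z),\,2t-2\tau(z)\}-\varphi\bigr\},\qquad \varphi=(1-k)z'.
\end{equation}
We call $\varphi$ the \emph{fee}. The pathway with $z'=0$ is the \emph{site} $z$ of the first region. It gives no gain in the other region, and in the first region it gives cost
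\[
c(t,z)=\min\{t,\ |t-z|+k(1-z)\}.
\]
As a function of $z$, this cost is $(1+k)$-Lipschitz and \emph{single-peaked}: it is nonincreasing for $z\le t$ and nondecreasing for $z\ge t$. Moreover,
\begin{equation}\label{eq:below}
c(t,z)=2\min\{t,\tau(z)\}-t\le\min\{t,\tau(z)\}\qquad\text{for }t\le z.
\end{equation}

\begin{lemma}[{\cite[Lemmas 1--3]{CLW}}]\label{lem:basic}
\textup{(i)} Under an SP mechanism, agents sharing a location cannot lower their cost by a joint report. \textup{(ii)} No pathway gives positive gain to locations in both regions. \textup{(iii)} Some site minimizes the social cost.
\end{lemma}

\section{Deterministic Strategyproof Mechanisms}\label{sec:det}

Consider a near group at $\tau(y)$ and a far group, with $p$ near agents per far agent. The site $y$ can be poor in two ways: it is too close if the far group is at $1$, and too far if that group is at $y$. The corresponding cost ratios are
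\[
F_1(p,y)=1+\frac{(1+k)(1-y)}{p\,\tau(y)},\qquad
F_2(p,y)=\frac{p\,\tau(y)+k(1-y)}{y-\tau(y)+(p+1)k(1-\tau(y))}.
\]
Let $P_n$ be the set of fractions $m/j$ with positive integers $m,j$ and $m+j\le n$. Define
\begin{equation}\label{eq:R}
R(n,k)=\max_{p\in P_n}\ \sup_{\kappa<y<1}\ \min\{F_1(p,y),F_2(p,y)\}.
\end{equation}
The variable $x=\frac{y-\tau(y)}{1-y}$ increases from $0$ to $\infty$ as $y$ ranges over $(\kappa,1)$, and
\begin{equation}\label{eq:Fx}
F_1=1+\frac{1+k}{p(x+k)},\qquad F_2=\frac{px+(p+1)k}{x+(p+1)k(1+x)}\le\max\{1,p\}.
\end{equation}
Taking $p=1$ and $x\to0$ shows that $R(n,k)\ge1$.

\subsection{Upper Bound}

Our mechanism first chooses a region. It then moves the site outward until the agents already passed outweigh both the agents still ahead and the other region.

\begin{mechanism}[\textsc{SerialThreshold}]\label{mec:det}
Let $\rho=\max\{R(n,k),1+\sqrt2\}$. Give the longer region the multiplier $\lambda=\sqrt2$ and the other region $\lambda=1$, treating the left one as longer if $o=\frac12$. A region's score is $\lambda\sum_i\min\{t_i,\frac12\}$, summed over its agents. If the scores are equal, return $(0,1)$.

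Otherwise, the region with the larger score wins. Let $V_0$ be the losing score. Over the agents of the winning region, define
\[
Q(z)=\sum_{t_i\le z}\min\{t_i,\tau(z)\},\qquad M(z)=|\{i:t_i>z\}|,\qquad T=\max_i t_i.
\]
With the winner's multiplier $\lambda$, let $y$ be the least $z\in[0,1)$ satisfying both
\begin{align}
(\rho-1)Q(z)&\ge(1+k)\max\{1-z,\tfrac12\}\,M(z),\label{eq:A}\\
\lambda Q(z)&\ge V_0.\label{eq:B}
\end{align}
If $y\le T$, return the site $y$ of the winning region. If $y>T$, return the pathway with endpoint distances $y-z'$ in the winning region and $z'$ in the losing region, where $z'=(1-L)\frac{y-T}{1-T}$ and $L$ is the winning region's length.
\end{mechanism}

The functions $Q$ and $-M$ are nondecreasing and right-continuous, and both conditions hold near $1$. Thus each condition holds exactly on an interval of the form $[z_0,1)$, and $y$ exists. When $y>T$, we have $z'<1-L$ and $T\le y-z'<L$, so the output is feasible.

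\begin{lemma}\label{lem:virtual}
Under the output of Mechanism~\ref{mec:det}, a location $t$ in the winning region has cost at least $c(t,y)$, with equality if $t\le T$. No location gains unless its region wins.
\end{lemma}
\begin{proof}
Only the case $y>T$ needs an argument. Put $z=y-z'$. Then $2\tau(z)+\varphi=2\tau(y)$ and $\sigma(z)-\varphi\le\sigma(y)$. By \eqref{eq:gain}, the gain is at most that of the site $y$, and for $t\le z$ both gains equal $\max\{0,2t-2\tau(y)\}$.

On $[T,1)$, condition \eqref{eq:A} holds and $Q$ is continuous. Minimality of $y$ gives $\lambda Q(y)=V_0<\lambda\sum_it_i$, so $\tau(y)<T$. Hence the location $T$ gains, and Lemma~\ref{lem:basic}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec:det} is GSP.
\end{lemma}
\begin{proof}
Suppose every member of a coalition $C$ strictly benefits from a deviation, and mark quantities after the deviation by primes. Every member then gains. By Lemma~\ref{lem:virtual}, all members lie in the region that wins after the deviation, and $t_i>\tau(y')$ for $i\in C$. The other region's score $V_0$ is unchanged.

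Each agent contributes at most $\min\{t_i,\frac12\}$ to $Q'(y')$, where $t_i$ is its true distance, and members contribute strictly less. The truthful score of the coalition's region therefore exceeds $\lambda Q'(y')\ge V_0$. So this region also wins truthfully, and $c(t_i,y')<c(t_i,y)$ for all $i\in C$.

If $y'>y$, single-peakedness gives $t_i>y$ for all members. Then $Q'(y)\ge Q(y)$ and $M'(y)\le M(y)$. Both conditions hold at $y$ after the deviation, contrary to the choice of $y'$.

If $y'<y$, then $t_i<y$ for all members, so $z=\max\{y',\max_{i\in C}t_i\}$ is less than $y$. Each member contributes at least $\tau(y')$ to $Q(z)$ and nothing to $M(z)$. Hence $Q(z)\ge Q'(y')$ and $M(z)\le M'(y')$. Both conditions hold at $z$ truthfully, contrary to the choice of $y$.
\end{proof}

\begin{theorem}\label{thm:det-upper}
For $n\ge2$ and $0\le k<1$, Mechanism~\ref{mec:det} is GSP and has social-cost ratio at most $\max\{R(n,k),1+\sqrt2\}$.
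\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gsp}, it remains to bound the ratio. Fix an optimal site $s$. We may assume $s>\kappa$, since otherwise nobody gains at the optimum. Let $D_1$ and $D_2$ be the sums of the $t_i$ in the region of $s$ and in the other region. Then $OPT\ge D_2$.

If a region's distances sum to $D$, its score equals $D$ when it is the shorter region, and lies in $[D/\sqrt2,\sqrt2D]$ when it is the longer one. So if the region of $s$ does not win, then $D_1\le\sqrt2D_2$ and $ALG\le D_1+D_2\le\rho\,OPT$.

Assume it wins. From now on, we consider only its agents. By Lemma~\ref{lem:virtual},
\[
ALG=D_2+\sum_ic(t_i,y),\qquad OPT=D_2+\sum_ic(t_i,s).
\]
Write $\bar t_i=\min\{t_i,\tau(y)\}$. At least one of \eqref{eq:A} and \eqref{eq:B} fails throughout $[0,y)$, so the following cases are exhaustive.

\medskip\noindent\textbf{Case 1: $s\ge y$.}
Agents with $t_i\le y$ weakly prefer $y$ to $s$. By the Lipschitz bound and \eqref{eq:A},
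\[
ALG-OPT\le(1+k)(s-y)M(y)\le(\rho-1)\sum_{t_i\le y}\frac{\bar t_i\,(s-y)}{\max\{1-y,\frac12\}}.
\]
Since $s-y\le1-y$ and $\bar t_i\le\frac12$, each summand is at most $\min\{t_i,s-y\}\le c(t_i,s)$. Thus $ALG\le\rho\,OPT$.

\medskip\noindent\textbf{Case 2: $s<y$ and \eqref{eq:B} fails on $[0,y)$.}
Agents with $t_i\ge y$ weakly prefer $y$ to $s$. Using \eqref{eq:below} and letting $z\uparrow y$, we get
\[
ALG-OPT\le\sum_{t_i<y}\bar t_i\le V_0/\lambda\le\sqrt2D_2\le\sqrt2\,OPT.
\]

\noindent\textbf{Case 3: $s<y$ and \eqref{eq:A} fails on $[0,y)$.}
The number $j$ of agents with $t_i\ge y$ is positive. Each of them satisfies
\[
c(t_i,y)-\rho\,c(t_i,s)=t_i-\sigma(y)-\rho\bigl(t_i-\sigma(s)\bigr)\le k(1-y)-\rho\bigl(y-s+k(1-s)\bigr)\le0.
\]
Let $U$ be the set of agents with $t_i<y$ and $c(t_i,y)>\rho\,c(t_i,s)$. If $U$ is empty, we are done. Otherwise let $p=|U|/j\in P_n$, and let $\mu$ be the mean of $\bar t_i$ over $U$. Then $\mu\le\tau(y)<y$, and letting $z\uparrow y$ gives
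\begin{equation}\label{eq:budget}
(\rho-1)p\mu\le(1+k)\max\{1-y,\tfrac12\}.
\end{equation}
Each $i\in U$ gains at $s$, so $c(t_i,s)=|t_i-s|+k(1-s)$. By \eqref{eq:below} and $\rho|t_i-s|\ge\max\{0,s-t_i\}$, we have $c(t_i,y)-\rho|t_i-s|\le\min\{\bar t_i,2\bar t_i-s\}$. Summing gives $ALG-\rho\,OPT\le j\Psi(s)$, where
\[
\Psi(v)=p\bigl(\min\{\mu,2\mu-v\}-\rho k(1-v)\bigr)+k(1-y)-\rho\bigl(y-v+k(1-v)\bigr).
\]
This function is increasing on $[0,\mu]$ and affine on $[\mu,y]$. Also $\Psi(y)\le0$, because $2\mu-y\le k(1-y)$. It therefore suffices to show $\Psi(\mu)\le0$, that is,
\begin{equation}\label{eq:goal}
p\mu+k(1-y)\le\rho\bigl(y-\mu+(p+1)k(1-\mu)\bigr).
\end{equation}

If $\mu\le\kappa$, then $\mu\le k(1-\mu)$, and \eqref{eq:goal} follows. Otherwise, take $y_0\in(\kappa,y]$ with $\tau(y_0)=\mu$. Replacing $y$ by $y_0$ preserves \eqref{eq:budget} and can only strengthen \eqref{eq:goal}, which becomes $F_2(p,y_0)\le\rho$.

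If $y_0\le\frac12$, then \eqref{eq:budget} gives $F_1(p,y_0)\ge\rho$. Hence $F_1(p,\cdot)>\rho\ge R(n,k)$ on $(\kappa,y_0)$. By \eqref{eq:R}, $F_2(p,\cdot)\le\rho$ on this interval, and by continuity also at $y_0$. If $y_0>\frac12$, then $\mu>\frac{1+k}4$, and \eqref{eq:budget} gives $p<\frac2{\rho-1}<\rho$. Now \eqref{eq:Fx} gives $F_2(p,y_0)\le\rho$.
\end{proof}

\subsection{Lower Bound}

We next show that every SP mechanism faces the two situations that define $R(n,k)$.

\begin{theorem}\label{thm:det-lower}
For $n\ge2$ and $0\le k<1$, every deterministic SP mechanism has social-cost ratio at least $R(n,k)$ in the worst case over obstacle positions.
\end{theorem}
\begin{proof}
Suppose a mechanism has ratio $\rho$ with $1\le\rho<\min\{F_1(p,y),F_2(p,y)\}$, where $p=m/j$, $m+j\le n$, and $\kappa<y<1$. For small $\eta>0$, set $o=1-\eta$ and $r=1-2\eta$. Put all agents in the left region, where every fee is less than $\eta$. Place $m$ agents at $t\in[0,r]$, $j$ agents at $r$, and the rest at $0$. Let $u(t)$ be the gain of each of the $m$ agents.

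At $t=r$ we have $OPT\le2n\eta$, so $u(r)>0$ for small $\eta$. Let $t^*=\inf\{t:u(t)>0\}$, and fix $t<t^*+\eta$ with $u(t)>0$. Let the output at this profile have left endpoint $z$ and fee $\varphi$. By \eqref{eq:gain}, $\sigma(z)>\varphi$, and the locations that gain are exactly those above $\tau(z)+\varphi/2$. If the $m$ agents were at any point of $(\tau(z)+\varphi/2,t]$, they could gain by reporting $t$. Lemma~\ref{lem:basic}(i) therefore gives $t^*\le\tau(z)+\varphi/2$. Consequently,
\[
z>\kappa,\qquad \tau(z)<t<\tau(z)+2\eta.
\]

Form a second profile by moving the $j$ agents from $r$ to $z$, and let $\tilde z$ be the new left endpoint. By reporting $r$, these agents would have cost $k(1-z)+\varphi<z$. So they use the new pathway, and $|z-\tilde z|+k(1-\tilde z)\le k(1-z)+\varphi$. This implies $(1-k)|z-\tilde z|<\eta$.

Let $\eta\to0$ along a sequence on which $z$ converges to some $z_0\in[\kappa,1]$. Then $\tilde z\to z_0$ and $t\to\tau_0:=\tau(z_0)$. We have $c(\tau_0,z_0)=\tau_0$, $c(1,z_0)=(1+k)(1-z_0)$, and $c(z_0,z_0)=k(1-z_0)$. Compare the mechanism with the site $r$ on the first profile and with the site $t$ on the second. In the limit,
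\begin{align*}
p\tau_0+(1+k)(1-z_0)&\le\rho\,p\tau_0,\\
p\tau_0+k(1-z_0)&\le\rho\bigl(z_0-\tau_0+(p+1)k(1-\tau_0)\bigr).
\end{align*}
As $F_1(p,y)>\rho$, the first inequality forces $z_0>y$. In the second, the left side minus the right side is an affine function of $z_0$. It equals $(1-\rho)(p+1)\kappa\le0$ at $\kappa$, and it is positive at $y$ because $F_2(p,y)>\rho$. It is therefore positive at $z_0>y$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:order}
Let $n\ge2$. The best deterministic SP and GSP ratios both equal $R(n,k)$ whenever $R(n,k)\ge1+\sqrt2$. We have $R(n,0)=n-1$, and for $0<k<1$,
\[
\tfrac12\min\bigl\{n-1,\lfloor(2/k)^{1/3}\rfloor\bigr\}\le R(n,k)\le\min\bigl\{n-1,\ 1+(4k)^{-1/3}\bigr\}.
\]
In particular, both ratios are $\Theta(\min\{n,k^{-1/3}\})$, with absolute constants.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:det-upper} and~\ref{thm:det-lower}. By \eqref{eq:Fx}, $R(n,k)\le n-1$. For $k=0$, taking $p=n-1$ and $x\to0$ gives equality.

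Let $k>0$. Suppose $\gamma=\min\{F_1,F_2\}-1$ is positive, and put $w=x+k$. Then $pw\le(1+k)/\gamma$, and
\[
\gamma\le F_2-1\le\frac{(1-k)pw}{w+pk}\le(1-k)\sqrt{\frac{pw}{4k}}.
\]
Thus $\gamma^3\le(1-k)^2(1+k)/(4k)\le1/(4k)$.

For the lower estimate, take $p=\min\{n-1,\lfloor(2/k)^{1/3}\rfloor\}$ and $x=pk$. The case $p=1$ is trivial. For $p\ge2$, the inequality $kp^3\le2$ gives
\[
F_1\ge1+\frac{p^2}{2(p+1)}\ge\frac p2,\qquad F_2=\frac{p^2+p+1}{2p+1+kp(p+1)}\ge\frac p2.\qedhere
\]
\end{proof}

For $n=6$ and $k=0.01$, the bounds in \cite{CLW} are about $2.99$ and $5.71$. The exact ratio is $R(6,0.01)\approx3.20$.

\section{Randomized Strategyproof Mechanisms}\label{sec:rand}

As in \cite{CLW}, let $q_i=\max\{0,\sigma(t_i)\}$ be the largest possible gain of agent $i$, and set
\[
\theta=\frac{1-k}{1+k},\qquad w_i=q_i^\theta.
\]
If $q_i>0$, then by \eqref{eq:gain} the agent's gain from a site $z$ in its region is $g_i(\sigma(z))$, where
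\[
g_i(v)=\max\bigl\{0,\min\{v,(1+\theta)q_i-\theta v\}\bigr\}.
\]
Sampling agents in proportion to $w_i$ selects outliers too often. We reduce their probability while ensuring that an increase in one weight never makes another agent more likely to be selected.

\subsection{A Capped-Quantile Mechanism}

Define
\[
\Gamma=\frac{2}{\ln(27/4)}\approx1.0474,\qquad \alpha=\frac{\Gamma(1+k)^2}{2},\qquad \beta=\frac{\Gamma}{1+k},
\]
and, for $0\le v\le\alpha+\beta$,
\[
\Phi(v)=\int_0^1\min\Bigl\{v,\frac\alpha\xi,\frac\beta{1-\xi}\Bigr\}\,d\xi.
\]

\begin{lemma}\label{lem:cap}
The function $\Phi$ is continuous and strictly increasing, with $\Phi(0)=0$ and $\Phi(\alpha+\beta)\ge1$. For $S>0$ and $O\ge0$, the quantity
\[
K(S,O)=\frac1S\,\Phi^{-1}\Bigl(\frac S{S+O}\Bigr)
\]
is nonincreasing in each argument.
\end{lemma}
\begin{proof}
The function $\Phi$ is concave. Its derivative is the length of the set on which $v$ attains the minimum, so
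\[
v\Phi'(v)=\min\{v,\alpha\}+\min\{v,\beta\}-v>0\qquad(0<v<\alpha+\beta).
\]
Integration gives $\Phi(\alpha+\beta)=\alpha\ln(1+\beta/\alpha)+\beta\ln(1+\alpha/\beta)$, which equals $1$ at $k=0$. With $r=\alpha/\beta\in[\frac12,4)$, the derivative of this expression in $k$ is
\[
\frac{\beta}{1+k}\bigl(2r\ln(1+1/r)-\ln(1+r)\bigr).
\]
The increasing function $2r\ln(1+1/r)$ is at least $\ln3$ on $[\frac12,2]$ and at least $\ln\frac{81}{16}>\ln5$ on $[2,4]$. The derivative is thus nonnegative, and $\Phi(\alpha+\beta)\ge1$.

Monotonicity of $K$ in $O$ is immediate, as is monotonicity in $S$ when $O=0$. For $O>0$, put $v=\Phi^{-1}(S/(S+O))$. Then $v$ increases with $S$, and
\[
K(S,O)=\frac{v(1-\Phi(v))}{O\,\Phi(v)}.
\]
The derivative in $v$ has the sign of $\Phi(1-\Phi)-v\Phi'$. If $v\le\max\{\alpha,\beta\}$, then
\[
v\Phi'=\min\{v,\alpha,\beta\}\ge\min\{\Phi,\tfrac14\}\ge\Phi(1-\Phi).
\]
For larger $v$, concavity gives $1-\Phi(v)\le(\alpha+\beta-v)\Phi'(v)\le v\Phi'(v)$. In both cases the derivative is nonpositive.
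\end{proof}

\begin{mechanism}[\textsc{CappedQuantile}]\label{mec:rand}
If all weights vanish, return $(0,1)$. Otherwise, consider each region of total weight $S>0$, and let $O$ be the weight of the other region. Sort its agents by nondecreasing $t_j$, and assign them consecutive intervals $I_j\subseteq[0,S]$ of lengths $w_j$. Select agent $j$ with probability
\[
p_j=\int_{I_j}\min\Bigl\{K(S,O),\frac\alpha x,\frac\beta{S-x}\Bigr\}\,dx,
\]
and return the site $t_j$ of its region.
\end{mechanism}

A region's probabilities sum to $S/(S+O)$, so the mechanism is well defined. The order of colocated agents does not affect the distribution of the pathway. If $B_j$ and $A_j$ are the weights before and after $j$ in its region, and $w_j>0$, then
\begin{equation}\label{eq:rate}
\frac{p_j}{w_j}=\int_0^1\min\Bigl\{K(S,O),\frac\alpha{B_j+\xi w_j},\frac\beta{A_j+(1-\xi)w_j}\Bigr\}\,d\xi.
\end{equation}
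For a fixed order, Lemma~\ref{lem:cap} shows that this rate is nonincreasing in every agent's weight.

\begin{theorem}\label{thm:rand-sp}
For $0\le k<1$, Mechanism~\ref{mec:rand} is SP in expectation.
\end{theorem}
\begin{proof}
An agent with $q_i=0$ never gains, so assume $q_i>0$. Let it report distance $t'$. Sums below range over its region.

First let $t'\ge t_i$, and put $v=\sigma(t')\ge q_i$. The agent's expected gain is
\[
\sum_{j\ne i}p_jg_i(q_j)+\frac{p_i}{v^\theta}\cdot v^\theta g_i(v).
\]
On any closed interval of reports for which one order is valid, \eqref{eq:rate} shows that $p_i/v^\theta$ and all $p_j$ with $j\ne i$ are nonincreasing in $v$. So is $v^\theta g_i(v)$, whose derivative is $\theta(1+\theta)v^{\theta-1}(q_i-v)$ until the function reaches zero. At a tie, the adjacent orders give the same distribution. Hence the expected gain is nonincreasing for all $t'\ge t_i$.

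Now let $t'<t_i$, giving weight $w'\le w_i$. We may assume that the region still has positive weight, since otherwise the gain is zero. We restore the truthful report in two steps, treating location and weight as separate inputs.

In the first step, move the location to $t_i$ while keeping the weight $w'$. The density on $[0,S]$ is unchanged. The site assigned to a point of $[0,S]$ is a weighted quantile, which either stays fixed or moves up to a value at most $t_i$. By single-peakedness, the gain does not decrease.

In the second step, raise the weight to $w_i$. During this step, the expected gain equals
\[
\frac{S}{S+O}\,q_i-\sum_{j\ne i}p_j\bigl(q_i-g_i(q_j)\bigr).
\]
The first term does not decrease, no $p_j$ in the sum increases, and $g_i\le q_i$. So the gain again does not decrease.
\end{proof}

\subsection{The Approximation Guarantee}

Fix an optimal site $s$, and call its region the optimal region. Let $c_i^*$ be agent $i$'s cost at $s$, and let $e_{ij}$ be its cost when $j$ is selected minus $c_i^*$. The next lemma shows that selecting $j$ harms only agents on one side of $j$.

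\begin{lemma}\label{lem:pair}
Suppose $w_j>0$ and $e_{ij}>0$. Then $i$ is in the optimal region, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] If $j$ is in the optimal region and $t_j\ge s$, then $t_i<t_j$ and $w_je_{ij}\le2\theta\,w_ic_j^*$.
\item[\textup{(b)}] If $j$ is in the optimal region and $t_j<s$, then $t_i>t_j$ and $w_je_{ij}\le(1+k)w_ic_j^*$.
\item[\textup{(c)}] If $j$ is in the other region, then $w_je_{ij}\le w_ic_j^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e_{ij}>0$, agent $i$ gains at $s$. So it is in the optimal region, $\sigma(s)>0$, and $e_{ij}\le q_i$. The claims about the order of $t_i$ and $t_j$ follow from single-peakedness. Put $r=q_j/q_i$, so that $w_j/w_i=r^\theta$.

In (a), we have $r>1$ and $c_j^*=t_j-\sigma(s)\ge q_j-\sigma(s)\ge0$. All slopes of $g_i$ are at least $-\theta$, so $e_{ij}\le\theta(q_j-\sigma(s))$. If $\frac1{r-1}<\theta$, the line through $(q_i,q_i)$ and $(q_j,0)$ lies above $g_i$ on $[0,q_j]$, and then $e_{ij}\le g_i(\sigma(s))\le\frac{q_j-\sigma(s)}{r-1}$. Since $r^\theta\le1+\theta(r-1)$, we obtain
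\[
r^\theta e_{ij}\le\bigl(1+\theta(r-1)\bigr)\min\Bigl\{\theta,\frac1{r-1}\Bigr\}c_j^*\le2\theta c_j^*.
\]

For the other parts, we use $r^\theta\le r+k$ for all $r\ge0$. This is trivial when $k=0$. When $k>0$, the maximum of $r^\theta-r$ is
\[
(1-\theta)\theta^{\theta/(1-\theta)}\le(1-\theta)e^{-\theta}\le\frac{1-\theta}{1+\theta}=k.
\]
It follows that $r^\theta e_{ij}\le q_j+kq_i$.

In (b), if $c_j^*=t_j$, this bound is at most $q_j+k=(1+k)c_j^*$. Otherwise $c_j^*\ge s-t_j$, and the claim follows from $r\le1$ and $e_{ij}\le(1+k)(s-t_j)$. In (c), the agents are in different regions, so $kq_i\le kt_i\le k(1-t_j)$. Hence $q_j+kq_i\le t_j=c_j^*$.
\end{proof}

\begin{theorem}\label{thm:rand}
For every $n$ and $0\le k<1$, Mechanism~\ref{mec:rand} has social-cost ratio at most $1+\frac2{\ln(27/4)}<2.048$.
\end{theorem}
\begin{proof}
If all weights vanish, every pathway is optimal. Otherwise $ALG-OPT=\sum_jp_j\sum_ie_{ij}$, where only agents $j$ of positive weight contribute. By \eqref{eq:rate}, $p_jB_j\le\alpha w_j$ and $p_jA_j\le\beta w_j$. For $j$ in the optimal region, Lemma~\ref{lem:pair}(a) and (b) therefore give
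\[
p_j\sum_ie_{ij}\le\max\{2\theta\alpha,(1+k)\beta\}\,c_j^*=\Gamma c_j^*,
\]
since $2\theta\alpha=\Gamma(1-k^2)$.

Let $S$ be the weight of the optimal region. Let $J$ be the set of agents in the other region, with total weight $O$, and let $E$ be the total gain at the optimum. Selecting $j\in J$ raises the cost of the optimal region by $E$ and raises no other cost. Summing Lemma~\ref{lem:pair}(c) over $i$ and $j$ gives $OE\le S\sum_{j\in J}c_j^*$. The contribution of $J$ is thus at most $\frac{O}{S+O}E\le\sum_{j\in J}c_j^*$. As $\Gamma>1$, we conclude that $ALG-OPT\le\Gamma\,OPT$.
\end{proof}

At $k=0$, this analysis is tight as $n$ grows. Put $n-1$ agents at $\epsilon$ and one at $2\epsilon<o$. The last agent is selected with probability $\frac\Gamma2\ln\frac{n+1}{n-1}$, so the ratio is $1+(n-2)\frac\Gamma2\ln\frac{n+1}{n-1}$, which tends to $1+\Gamma$.

\section{Improved Bounds for the Real-Line Pathway Model}\label{sec:line}

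In the model of \cite{CW}, there is one facility at $0$, and locations, reports, and endpoints are arbitrary real numbers. The pathway $(a,b)$ gives an agent at $x$ the cost
\[
\min\{|x|,\ |x-a|+|b|,\ |x-b|+|a|\}.
\]
If $|a|\le|b|$, this equals $\min\{|x|,|x-b|+|a|\}$. Hence some pathway $(0,s)$ is optimal. For $0\le G\le H$, the pathway $(\frac{H-G}2,\frac{H+G}2)$ gives no gain to locations $x\le0$, and gives a location $x>0$ the gain
\begin{equation}\label{eq:GH}
\max\bigl\{0,\min\{G,\ 2x-H\}\bigr\}.
\end{equation}
Write $D_+=\sum_{x_i>0}x_i$ and $D_-=\sum_{x_i<0}|x_i|$.

\subsection{A Constant Ratio Under Strategyproofness}

By \eqref{eq:GH}, distant agents care only about $G$, and nearer agents care only about $H$. A pathway incident to $0$ forces $G=H$. We instead choose the two numbers separately, so that no agent can profitably change the one that determines its gain.

For $z\ge0$, let
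\[
Q(z)=\sum_{0<x_i\le z}\min\{x_i,z/2\},\qquad M(z)=|\{i:x_i>z\}|.
\]
Call $z$ \emph{blocked} if $Q(z)+D_-\ge zM(z)$. The blocked points form a finite union of intervals containing $0$. A \emph{gap} is a nonempty interval $(\ell,r)\subseteq(0,\infty)$ with no blocked point. Its \emph{value} is $\min\{r,2r-4\ell\}$.

\begin{mechanism}[\textsc{BestGap}]\label{mec:gap}
Let $G$ be the largest value of a gap, or $0$ if no gap has positive value. Let $y$ be the least $z\ge0$ such that
\begin{equation}\label{eq:y}
Q(z)\ge\sum_{x_i>z}x_i.
\end{equation}
Let $\zeta$ be the supremum of the blocked points in $[0,y/2]$, and put
\[
H=\min\bigl\{2y-G,\ \max\{y,4\zeta\}\bigr\}.
\]
If $D_+>D_-$, return $(\frac{H-G}2,\frac{H+G}2)$. If $D_+<D_-$, apply the rule to the reflected profile and reflect its output. If $D_+=D_-$, return $(0,0)$.
\end{mechanism}

The left side of \eqref{eq:y} minus its right side is nondecreasing, right-continuous, and eventually nonnegative. So \eqref{eq:y} holds exactly for $z\ge y$. All such points are blocked. Every gap therefore lies in $(0,y)$, and $G\le y\le H$.

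If $D_+\le D_-$, every point is blocked and $G=0$. Thus \eqref{eq:GH}, with $G$ and $H$ computed without reflection, gives the gain of a positive location on every profile.

\begin{lemma}\label{lem:price}
If $G>0$, then $G$ is the value of a gap $(\ell,r)$ with $H\ge4\ell$.
\end{lemma}
\begin{proof}
Take an inclusion-maximal gap of value $G$. Then $\ell$ is in the closure of the blocked set, and $G>0$ gives $\ell<r/2\le y/2$. Hence $\zeta\ge\ell$. Also $2y-G\ge2r-G\ge4\ell$.
\end{proof}

\begin{lemma}\label{lem:gap-sp}
Mechanism~\ref{mec:gap} is SP.
\end{lemma}
\begin{proof}
An agent at $0$ has zero cost, so by symmetry consider an agent at $t>0$. Mark quantities after its deviation by primes, and suppose its new gain $u=\min\{G',2t-H'\}$ is positive. We show that $u\le G$ and $u\le2t-H$.

At a point $z<t$, the truthful report contributes $0$ to $Q(z)+D_-$ and $1$ to $M(z)$. Therefore, whatever the sign of the new report,
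\begin{equation}\label{eq:stay}
\text{every blocked point below $t$ remains blocked after the deviation.}
\end{equation}

Let $(\ell',r')$ be the gap given by Lemma~\ref{lem:price} after the deviation. We have $u\le\min\{r',2r'-4\ell'\}$. Since $G'\le H'$ and $H'\ge4\ell'$, we also have $u\le\min\{t,2t-4\ell'\}$. By \eqref{eq:stay}, the interval $(\ell',\min\{t,r'\})$ is a gap of the truthful profile, and its value is at least $u$. Hence $u\le G$.

If $t\ge y$, then $2t-H\ge2y-H\ge G\ge u$, and we are done. Assume $t<y$. It suffices to prove $H'\ge H$. Note that $y'\le H'<2t$.

We first claim that $y'\ge y$. Otherwise $z=\max\{y',t\}$ satisfies $t\le z<2t$ and $z<y$, and \eqref{eq:y} holds at $z$ after the deviation. The truthful report contributes $z/2$ to its left side, the most that any report can, and nothing to its right side. So \eqref{eq:y} also holds at $z$ truthfully, contrary to $z<y$.

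Since $y/2\le y'/2<t$, statement \eqref{eq:stay} gives $\zeta'\ge\zeta$. Thus $\max\{y',4\zeta'\}\ge H$, and it remains to bound $2y'-G'$. If $r'\le t$, then $(\ell',r')$ is also a truthful gap, so $G'\le G$ and $2y'-G'\ge2y-G\ge H$. If $r'>t$, then $r'>y'/2$, which implies $\zeta'\le\ell'$. As $G'\le\min\{y',2y'-4\ell'\}$, we get $2y'-G'\ge\max\{y',4\zeta'\}\ge H$.
\end{proof}

\begin{theorem}\label{thm:gap}
In the real-line model, Mechanism~\ref{mec:gap} is deterministic and SP, and has social-cost ratio at most $9/2$ for every $n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:gap-sp}, only the ratio remains. If nobody gains at the optimum, every pathway is optimal. Otherwise, by symmetry, fix an optimal pathway $(0,s)$ with $s>0$. The agents that gain form the set $U=\{i:x_i>s/2\}$, and their gains are $\min\{s,2x_i-s\}$. Put $m=|U|$ and $\delta=OPT/m$. It suffices to show that each agent in $U$ loses at most $\frac72\delta$ of this gain.

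This is clear if $s\le\frac72\delta$, so assume $s>\frac72\delta$. By \eqref{eq:GH}, it is enough to prove $G\ge s-\frac72\delta$ and $H\le s+\frac72\delta$. Write $\delta=\delta_++\delta_-$, where
\[
m\delta_+=\sum_{i\in U}(x_i-s)^+,\qquad m\delta_-=E+\sum_{i\in U}(s-x_i)^+,\qquad E=\sum_{i\notin U}|x_i|,
\]
and $v^+=\max\{v,0\}$.

\medskip\noindent\textbf{The bound on $G$.}
Let $z\in(0,s)$ be blocked, and let $j$ agents of $U$ lie at or below $z$. Then $z(m-j)\le E+jz/2$, while $E+j(s-z)\le m\delta_-$. Hence
\[
mz\le E+\tfrac32jz\le m\delta_-\max\Bigl\{1,\frac{3z}{2(s-z)}\Bigr\}.
\]
It follows that $z\le\delta_-$ or $z\ge s-\frac32\delta_-$. So $(\delta_-,s-\frac32\delta_-)$ is a gap, and
\[
G\ge\min\{s-\tfrac32\delta,\ 2s-7\delta\}\ge s-\tfrac72\delta.
\]

\noindent\textbf{The bound on $H$.}
Put $z=s+\frac\delta2+3\delta_+$. Our assumption on $s$ gives $z<2s-3\delta_-$. We claim that \eqref{eq:y} holds at $z$. If $\delta=0$, no agent lies above $z$, and the claim is immediate. Let $\delta>0$, and consider each agent's contribution to $Q(z)-\sum_{x_i>z}x_i$.

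Agents outside $U$ contribute nonnegatively. An agent of $U$ with $x_i\le z$ contributes at least $z/2-(s-x_i)^+$, because $z/2<s$. An agent with $x_i>z$ contributes
\[
-x_i\ge\frac z2-\frac{3z}{2}\cdot\frac{x_i-s}{z-s},
\]
because $(x+z/2)/(x-s)$ decreases for $x>s$. With $\omega=\delta_+/\delta$, we have $z>(4+3\omega)\delta$. The total is therefore at least
\[
\frac{mz}2\Bigl(1-\frac{3\delta_+}{z-s}-\frac{2\delta_-}{z}\Bigr)
\ge\frac{mz}2\Bigl(\frac1{1+6\omega}-\frac{2(1-\omega)}{4+3\omega}\Bigr)
=\frac{mz\,(12\omega^2-7\omega+2)}{2(1+6\omega)(4+3\omega)}>0.
\]
This proves the claim, so $y\le z$. Then $y/2<s-\frac32\delta_-$, and the gap found above gives $\zeta\le\delta_-$. Finally, $H\le\max\{z,4\delta\}\le s+\frac72\delta$.
\end{proof}

Since $9/2<n-1$ for $n\ge6$, the lower bound $n-1$ fails for SP mechanisms at these population sizes.

The mechanism also applies to the obstacle model with $k=0$ and $o=\frac12$. Identify the regions with the two half-lines, and use the endpoint distances $z=\frac{H+G}2$ and $z'=\frac{H-G}2$. They are feasible because $z'\le z\le y\le\max_it_i<\frac12$, and \eqref{eq:gain} then agrees with \eqref{eq:GH}. Thus the freedom to choose the obstacle is essential in Theorem~\ref{thm:det-lower}.

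\subsection{The Exact Ratio Under Group Strategyproofness}

\begin{mechanism}[\textsc{SerialExtreme}]\label{mec:line-gsp}
If $D_+>D_-$, let $T=\max_ix_i$ and return $(0,y)$, where $y$ is the least $z\ge T$ with $\sum_{x_i>0}\min\{x_i,z/2\}\ge D_-$. The case $D_+<D_-$ is symmetric. If $D_+=D_-$, return $(0,0)$.
\end{mechanism}

\begin{theorem}\label{thm:line-gsp}
In the real-line model with $n\ge2$, Mechanism~\ref{mec:line-gsp} is GSP and has social-cost ratio $\max\{2,n-1\}$. This is optimal among deterministic GSP mechanisms.
\end{theorem}
\begin{proof}
Suppose all members of a coalition strictly benefit from a deviation with output $(0,y')$. By symmetry, assume $y'>0$. Every member has $x_i>y'/2$. Restoring their true reports cannot decrease $\sum_{x_i>0}\min\{x_i,y'/2\}$ or increase $D_-$. On the truthful profile, therefore,
\[
D_+>\sum_{x_i>0}\min\{x_i,y'/2\}\ge D_-.
\]
The truthful output $(0,y)$ thus has $T\le y\le\max\{T,y'\}$. A member can benefit only if $y'<y$, which forces $y=T>y'$. Then an agent at $T$ must be a member. But its truthful cost is zero, a contradiction.

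For the ratio, we may assume that an optimal pathway is $(0,s)$ with $0<s\le T$, so $OPT\ge D_-$. If $D_+\le D_-$, then $ALG\le2D_-$. Now let $D_+>D_-$. If $y>T$, the defining inequality is tight. Each positive agent has cost at most $\min\{x_i,y/2\}$, so again $ALG\le2D_-$. If $y=T$, an agent at $T$ saves its optimal cost $T-s\le OPT$, and every other cost rises by at most $T-s$. Hence $ALG\le OPT+(n-2)(T-s)\le(n-1)OPT$.

By \cite[Theorem 15]{CLW}, every deterministic GSP mechanism in this model has ratio at least $\max\{2,n-1\}$.
\end{proof}

\subsection{Randomized Mechanisms}

\begin{theorem}\label{thm:line-rand}
The real-line model admits a mechanism that is SP in expectation and has social-cost ratio at most $1+\frac2{\ln(27/4)}$.
\end{theorem}
\begin{proof}
Run Mechanism~\ref{mec:rand} with $k=0$ and $t_i=|x_i|$, taking the half-lines as regions. Return $(0,x_j)$ when $j$ is selected, and $(0,0)$ if all reports are zero. Section~\ref{sec:rand} uses upper bounds on the distances only in terms multiplied by $k$, so its proofs apply unchanged.

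It remains to consider a report of the wrong sign. Compared with reporting $0$, such a report only adds weight to the opposite region. By \eqref{eq:rate}, it raises no selection probability on the agent's true side, and sites on the opposite side give it no gain. The report is therefore no better than $0$, which is covered by Theorem~\ref{thm:rand-sp}.
\end{proof}

The mechanisms in Theorems~\ref{thm:line-gsp} and~\ref{thm:line-rand} always have an endpoint at $0$. Their guarantees therefore also hold in the prelocated-facility model of \cite{QFL} on the line.

\section{Conclusion}

For social cost in the obstacle model, we determined the order of the best deterministic ratio for all $n\ge2$ and $k\in[0,1)$, and its exact value whenever $R(n,k)\ge1+\sqrt2$. We lowered the randomized guarantee to below $2.048$ in both models. On the real line, deterministic SP mechanisms achieve a constant ratio, while deterministic GSP mechanisms cannot.

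Three questions remain. The exact deterministic ratio is unknown in general when $R(n,k)<1+\sqrt2$, as is its dependence on a fixed obstacle position. On the real line, the best deterministic SP ratio lies between the lower bound $2$ of \cite{CLW} and $9/2$. Finally, the randomized lower bound $285/263$ of \cite{CLW}, for $k=0$ and $n\ge7$, is still well below our upper bound.

\end{document}
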